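# A Short Proof of the Global Convergence of Subgradient BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Vishwanathan, Günter, and Schraudolph showed that their subgradient BFGS method (subBFGS) drives a nonsmooth convex objective to its infimum, provided that its matrices have bounded spectrum, its step sizes are not summable, and its directions are computed accurately enough. Their proof is a reduction to a general convergence theorem for $\epsilon$-subgradient methods. We give a direct proof, a few lines long, that invokes no other convergence result. If the objective stayed a fixed amount above its value at some point, then the relative increases in the distance to that point would be summable. The iterates would thus be bounded and their subgradients bounded away from zero, which is incompatible with non-summable steps. The proof covers extended-valued objectives whose infimum is unattained or equal to $-\infty$. The same idea yields an explicit rate.

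**Keywords:** BFGS, Variable Metric Methods, Subgradient, Sufficient Decrease, Global Convergence

## 1. Introduction

To minimize a smooth function $J$, the BFGS method (Nocedal and Wright, 1999) maintains a symmetric positive-definite estimate $B_t$ of the inverse Hessian and iterates

$$
w_{t+1}=w_t+\eta_t p_t, \tag{1}
$$

where $p_t=-B_t\nabla J(w_t)$ and the step size $\eta_t>0$ comes from a line search.

Many objectives in machine learning are convex but not differentiable. Let $J:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex and finite at $w$. Its *subgradients* at $w$ are the vectors $g$ satisfying

$$
J(w)-J(z)\le g^\top(w-z)\qquad\text{for all } z\in\mathbb R^d. \tag{2}
$$

They form a convex set, written $\partial J(w)$. The subBFGS method of Yu et al. (2010) replaces the gradient in $p_t$ by a subgradient, which an inner loop selects so that $p_t$ points downhill.

The main theorem of Yu et al. (2010, Appendix D) gives three conditions under which $J(w_t)\to\inf J$. Its proof analyzes the inner loop by Lagrangian duality, turns each subgradient at $w_t$ into an $\epsilon$-subgradient at $w_{t+1}$, and checks the hypotheses of a theorem of Birge et al. (1998). The convergence itself comes from that theorem. Our aim is to obtain it instead from (2), the triangle and Cauchy–Schwarz inequalities, and $1+x\le e^x$.

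Section 2 shows by example what a proof has to overcome. Section 3 recalls the algorithm, and Section 4 proves the theorem. We compare with earlier work in Section 5 and conclude in Section 6. Appendix A, which the main proof does not use, derives the rate.

## 2. Motivation

Two familiar arguments suggest themselves, and neither applies directly.

### 2.1 Descent Steps Can Move Away from the Optimum

The usual analysis of subgradient descent shows that a short step brings the iterate closer to any given better point. A matrix $B_t$ destroys this property. Take the toy objective $J(x,y)=10|x|+|y|$ of Yu et al. (2010) at $w=(1,10)$, with

$$
B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad p=-B\nabla J(w)=(-19,8).
$$

For small $\eta>0$ the objective $J(w+\eta p)=20-182\eta$ falls, while the squared distance to the minimizer, $101+122\eta+425\eta^2$, grows to first order. Measuring distance in the norm defined by $B^{-1}$ repairs a single step, but that norm changes at every iteration.

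### 2.2 Small Subgradients Do Not Certify Near-Optimality

One might instead show that the subgradients become small. This is not enough when the iterates can escape to infinity. The standard example is $J(x,y)=x^2/y$ on $y>0$, whose infimum is $0$. At the points $(k,k^2)$ its gradient $(2/k,-1/k^2)$ tends to zero, yet its value is always $1$.

We therefore allow the distance to a better point to grow, and bound its *relative* growth by the decrease in $J$.

## 3. Subgradient BFGS Method

We recall the parts of subBFGS that matter for convergence, all due to Yu et al. (2010). As they do, we consider runs in which the steps can be executed: subgradients exist at the iterates, and an oracle returns a maximizer of $g^\top p$ over $\partial J(w_t)$ when asked. The starting point is arbitrary. We omit the update of $B_t$, since only bounds on its spectrum will be used.

### 3.1 The Search Direction

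The direction at $w_t$ approximately minimizes the model

$$
M_t(p):=\tfrac12\,p^\top B_t^{-1}p+\sup_{g\in\partial J(w_t)}g^\top p. \tag{3}
$$

It is computed as follows.

> **Algorithm 1** (Algorithm 2 of Yu et al., 2010)
>
> Given $\bar g^{(1)}\in\partial J(w_t)$, a tolerance $\epsilon\ge0$, and a limit $k_{\max}$, repeat for $i=1,2,\dots$:
>
> 1. Set $p^{(i)}:=-B_t\bar g^{(i)}$, and let $g^{(i+1)}$ maximize $g^\top p^{(i)}$ over $\partial J(w_t)$.
> 2. Set $\displaystyle\epsilon^{(i)}:=\min_{j\le i}\Big[p^{(j)\top}g^{(j+1)}-\tfrac12\big(p^{(j)\top}\bar g^{(j)}+p^{(i)\top}\bar g^{(i)}\big)\Big]$.
> 3. Stop if $\epsilon^{(i)}\le0$, or if $i\ge k_{\max}$, or if both $\epsilon^{(i)}\le\epsilon$ and $p^{(i)\top}g^{(i+1)}\le0$.
> 4. With $v:=g^{(i+1)}-\bar g^{(i)}$ and $\mu:=\min\big[1,\ v^\top p^{(i)}/(v^\top B_tv)\big]$, set $\bar g^{(i+1)}:=(1-\mu)\bar g^{(i)}+\mu g^{(i+1)}$.
>
> On stopping, let $p_t$ be the vector among $p^{(1)},\dots,p^{(i)}$ with the least value of $M_t$. Report failure if $\sup_{g\in\partial J(w_t)}g^\top p_t\ge0$, and otherwise return $p_t$.

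The original computes $p^{(i)}$ incrementally, which by linearity gives the same vectors.

In Step 4, $v^\top p^{(i)}$ is the term $j=i$ of the minimum in Step 2, so $v^\top p^{(i)}\ge\epsilon^{(i)}>0$. Hence $\mu\in(0,1]$, and by induction every $\bar g^{(i)}$ lies in the convex set $\partial J(w_t)$. In particular,

$$
p_t=-B_t\bar g_t\qquad\text{for some }\bar g_t\in\partial J(w_t). \tag{4}
$$

### 3.2 The Step Size

SubBFGS halts if Algorithm 1 reports failure. Otherwise it takes the step (1), with $\eta_t>0$ obeying the sufficient decrease condition

$$
J(w_{t+1})\le J(w_t)+c_1\eta_t\sup_{g\in\partial J(w_t)}g^\top p_t \tag{5}
$$

for a fixed $c_1\in(0,1)$. Its line search also imposes a curvature condition, which we do not need.

## 4. Global Convergence of SubBFGS

We first translate the accuracy of the inner loop into a bound on the slope along $p_t$. The bound is due to Yu et al. (2010, Appendix A). It can be read off from Step 2 without introducing a dual problem.

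**Lemma 1.** *If $B_t\succeq hI$ with $h>0$, and Algorithm 1 stops at an index $i$ with $\epsilon^{(i)}\le\frac h2\|\bar g^{(i)}\|^2$, then*

$$
\sup_{g\in\partial J(w_t)}g^\top p_t\le-\tfrac h2\|\bar g_t\|^2 .
$$

**Proof.** By (3) and Step 1, $M_t(p^{(j)})=p^{(j)\top}g^{(j+1)}-\frac12p^{(j)\top}\bar g^{(j)}$. Step 2 and the choice of $p_t$ therefore give

$$
M_t(p_t)=\epsilon^{(i)}-\tfrac12\,\bar g^{(i)\top}B_t\bar g^{(i)}\le0 .
$$

By (3) and (4), this says that the supremum is at most $-\frac12\bar g_t^\top B_t\bar g_t\le-\frac h2\|\bar g_t\|^2$. ∎

Under the hypotheses of the lemma, failure is reported only when $\bar g_t=0$, in which case $w_t$ is a minimizer by (2). We now turn to infinite runs.

**Theorem 2** (Yu et al., 2010). *Let $J:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper and convex, and let $w_0,w_1,\dots$ be generated by subBFGS with step sizes obeying (5). Suppose that*

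1. *there are constants $0<h\le H<\infty$ with $hI\preceq B_t\preceq HI$ for all $t$;*
2. *$\sum_{t=0}^\infty\eta_t=\infty$;*
3. *each call to Algorithm 1 stops at an index $i$ with $\epsilon^{(i)}\le\epsilon\le\frac h2\|\bar g^{(i)}\|^2$.*

*Then $J(w_t)\to\inf_wJ(w)$.*

**Proof.** Put $c:=c_1h/2$. Lemma 1 and (5) give

$$
c\,\eta_t\|\bar g_t\|^2\le J(w_t)-J(w_{t+1}), \tag{6}
$$

so $J(w_t)$ is non-increasing. Suppose that it does not tend to $\inf J$. Then there are a point $z$ and a number $\delta>0$ with $J(w_t)\ge J(z)+\delta$ for all $t$. Summing (6) shows that

$$
S:=\sum_{t=0}^\infty\eta_t\|\bar g_t\|^2<\infty .
$$

Let $r_t:=\|w_t-z\|$. By (2) and the Cauchy–Schwarz inequality,

$$
\delta\le J(w_t)-J(z)\le\|\bar g_t\|\,r_t. \tag{7}
$$

By (1) and (4), step $t$ has length at most $H\eta_t\|\bar g_t\|$. Multiplying this bound by $\|\bar g_t\|r_t/\delta\ge1$, we obtain

$$
r_{t+1}\le r_t+H\eta_t\|\bar g_t\|\le r_t\Big(1+\frac H\delta\,\eta_t\|\bar g_t\|^2\Big). \tag{8}
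$$

Since $1+x\le e^x$, it follows that $r_t\le R:=r_0e^{HS/\delta}$ for all $t$. Now (7) gives $\|\bar g_t\|\ge\delta/R$, and so $S\ge(\delta/R)^2\sum_t\eta_t=\infty$, a contradiction. ∎

Theorem 2 contains the original statement, which also assumes lower semi-continuity and imposes the inequalities of condition 3 at every inner index. The proof does not require a minimizer to exist. It also covers $\inf J=-\infty$, a case that the original proof passes over (harmlessly) by treating proper functions as bounded below.

## 5. Related Work

We consider first other convergence results for descent methods, then the origins of the devices used above.

### 5.1 Convergence of Descent Methods

The only other proof of Theorem 2 known to us is the original one, which rests on Theorem 2.1(iv) of Birge et al. (1998). That theorem concerns a general scheme with summable errors in the decrease condition and $\epsilon$-subgradients taken at the new iterate. After reaching (6), Yu et al. show that $\bar g_t$ is an $\epsilon'_t$-subgradient at $w_{t+1}$, prove that $\epsilon'_t\to0$, verify a step-length condition, and then invoke the theorem. The summation of (6) and the bound on the step length are common to their proof and ours. Inequalities (7) and (8) replace everything else, including the cited theorem.

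For differentiable convex objectives, convergence in value without bounded iterates was studied by Wu (1992) and Wei et al. (1997). We have not examined the proofs in these two papers, and we know the theorem of Birge et al. through its statement in Yu et al. (2010). We therefore claim no priority for any single inequality above.

Richtárik and Qian (2026) analyze steps constrained to balls of a general norm, where the distance to a solution can also increase. They prove convergence in value for smooth convex objectives by weighting the gap to a comparison point with the initial distance plus the accumulated radii. Their argument needs each step to be nearly as good as every point of a ball, which (5) does not require. The product of distance and gap in Appendix A is a relative of their weighted gap.

Xie (2026) studies unmodified BFGS on nonsmooth convex functions without spectral bounds, obtaining both convergence results for structured objectives and counterexamples. That analysis also controls multiplicative growth factors through sufficient decrease, applied to quadratic forms in the Hessian estimate.

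### 5.2 Proof Techniques

Comparing the iterates with a fixed point of lower objective value is classical; see Correa and Lemaréchal (1993) and Kiwiel and Murty (1996). Those arguments expand the squared distance and use the sign of the cross term, which Section 2.1 shows to be unavailable here.

The passage from (8) to a bound on $r_t$ is the discrete Grönwall inequality. It is standard in the variable metric theory of Combettes and Vũ (2013), where the summable factors come from an assumption on how the metric changes. In (8) they come from the decrease of the objective, so successive matrices need not be related at all. Paying for the length of a step with the decrease it achieves is also the idea behind Łojasiewicz-type proofs (Absil et al., 2005). Here the subgradient inequality (7) takes the place of the Łojasiewicz inequality.

## 6. Discussion and Outlook

The convergence of subBFGS follows from two facts about a step: it lowers the objective by at least $c\eta_t\|\bar g_t\|^2$, and its length is at most $H\eta_t\|\bar g_t\|$, where $\bar g_t$ is a subgradient at the current iterate. The proof applies unchanged to any method with these two properties and non-summable step sizes. This includes the limited-memory variant subLBFGS under the same three conditions.

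As in the original theorem, those conditions are assumptions about the run. We have not shown that the BFGS update and the line search enforce them. Nor have we determined whether the exponent in Appendix A is optimal.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

J. R. Birge, L. Qi, and Z. Wei. A general approach to convergence properties of some methods for nonsmooth convex optimization. *Applied Mathematics and Optimization*, 38:141–158, 1998.

P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78:17–31, 2013.

R. Correa and C. Lemaréchal. Convergence of some algorithms for convex minimization. *Mathematical Programming*, 62:261–275, 1993.

K. C. Kiwiel and K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. *Journal of Optimization Theory and Applications*, 89:221–226, 1996.

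J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 1999.

P. Richtárik and X. Qian. Broximal gradient descent in general norms: Convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

Z. Wei, L. Qi, and H. Jiang. Some convergence properties of descent methods. *Journal of Optimization Theory and Applications*, 95:177–188, 1997.

S. Wu. Convergence properties of descent methods for unconstrained minimization. *Optimization*, 26:229–237, 1992.

Y. Xie. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599, 2026.

J. Yu, S. V. N. Vishwanathan, S. Günter, and N. N. Schraudolph. A quasi-Newton approach to nonsmooth convex optimization problems in machine learning. *Journal of Machine Learning Research*, 11:1145–1200, 2010. arXiv:0804.3835.

## Appendix A. Rate of Convergence

Using the current gap in place of $\delta$ in (8) makes the argument quantitative. We keep the notation $c=c_1h/2$ and $r_t=\|w_t-z\|$.

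**Theorem 3.** *Assume the hypotheses of Theorem 2, except for condition 2. Let $n\ge1$, let $z$ satisfy $J(z)<J(w_n)$, and put $\Delta_t:=J(w_t)-J(z)$ and $\theta:=c/(2H+c)$. Then*

$$
\Delta_n\le\Delta_0^{1-\theta}\left(\frac{\|w_0-z\|^2}{(2H+c)\sum_{t<n}\eta_t}\right)^{\theta}.
$$

**Proof.** For $t\le n$ we have $0<\Delta_t\le\|\bar g_t\|r_t$, by monotonicity and (2). For $t<n$ put $x_t:=\eta_t\|\bar g_t\|^2/\Delta_t$. Inequality (6), and the derivation of (8) with $\Delta_t$ in place of $\delta$, give

$$
\Delta_{t+1}\le\Delta_t(1-cx_t)\le\Delta_te^{-cx_t},\qquad r_{t+1}\le r_t(1+Hx_t)\le r_te^{Hx_t}.
$$

With $\kappa:=H/c$, the product $r_t\Delta_t^\kappa$ is therefore non-increasing for $t\le n$, and so is at most $K:=r_0\Delta_0^\kappa$. Hence $\|\bar g_t\|\ge\Delta_t/r_t\ge\Delta_t^{\kappa+1}/K$. Substituting this into (6), we find for $t<n$ that

$$
c\,\eta_t\le K^2\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{2\kappa+2}}\le K^2\int_{\Delta_{t+1}}^{\Delta_t}\frac{du}{u^{2\kappa+2}} .
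$$

Summing over $t<n$ and extending the integral to $[\Delta_n,\infty)$ yields

$$
(2H+c)\sum_{t<n}\eta_t\le r_0^2\,\Delta_0^{2\kappa}\,\Delta_n^{-(2\kappa+1)} .
$$

Since $\theta=1/(2\kappa+1)$, solving for $\Delta_n$ gives the claim. ∎

In particular, if $J$ has a minimizer, then $J(w_n)-\min J=O\big((\sum_{t<n}\eta_t)^{-\theta}\big)$, with no assumption that the level sets or the subgradients are bounded.
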